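\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Cost-Optimal Learning of Causal Graphs\\ with the Minimum Number of Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cheapest way to learn a causal graph with $m$ non-adaptive interventions. If the skeleton is a chordal graph with $n$ vertices and chromatic number $\chi$, the task is feasible exactly when $2^m\ge\chi$. Known approximation guarantees need more interventions than this minimum. We give a randomized $(1+\eps)$-approximation that needs only $2^m\ge\chi+O(\eps^{-4}\log^7 n)$. Thus it works with the minimum number of interventions unless $\chi$ is at, or just below, a power of two. We then show that this exception is unavoidable. Over all feasible $m$, the best ratio achievable in polynomial time is $(\frac12+o(1))\log_2 n$ unless $\mathrm{FPT}=\mathrm{W}[1]$. For interval skeletons, under the exponential time hypothesis, the problem changes from having no constant factor approximation to having an approximation scheme at $2^m-\chi=m^{1+o(1)}$.
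\end{abstract}

\section{Introduction}
Observational data usually leave the directions of some causal relations undetermined, and experiments are needed to find them. Experiments use up two resources. Each one must be set up separately, and each variable randomized in it has a price. A scientist would like to run as few experiments as possible, and to pay as little as possible for them.

Kocaoglu, Dimakis and Vishwanath \cite{KDV} formalized this as the cost-optimal intervention design problem. They solved it in polynomial time when the number $m$ of interventions is at least the chromatic number $\chi$ of the skeleton, and for every $m$ on trees and clique trees. However, $\lceil\log\chi\rceil$ interventions already suffice to learn the graph. Lindgren, Kocaoglu, Dimakis and Vishwanath \cite{LKDV} showed that the problem is NP-hard in general, and gave a $(2+\eps)$-approximation when $m\ge\log\chi+\log\log n+5$.

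In this paper we study the problem down to $m=\lceil\log\chi\rceil$. Its difficulty turns out to depend on the difference $s=2^m-\chi$, which we call the number of \emph{spare labels}.

\medskip\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We give a randomized $(1+\eps)$-approximation for all chordal skeletons that needs only $O(\eps^{-4}\log^7n)$ spare labels. For interval skeletons, $O(\eps^{-3}m\log^2m)$ suffice (Theorem~\ref{thm:scheme}). The $(2+\eps)$-approximation of \cite{LKDV} needs $\Omega(\chi\log n)$ spare labels.
\item We determine the approximability of the unrestricted problem, including the leading constant. The ratio $\frac12\log\chi+1$ is always achievable. The ratio $(\frac12-\eps)\log n$ is not, unless $\mathrm{FPT}=\mathrm{W}[1]$, and every constant ratio is NP-hard (Theorem~\ref{thm:tight}).
\item We show that, under the exponential time hypothesis, the ratio with $s$ spare labels is $\Omega(m/(s+1))$ (Theorem~\ref{thm:eth}). Hence our requirement for interval skeletons is optimal up to a factor $O(\log^2m)$ for fixed $\eps$.
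\end{itemize}
The algorithm rests on a rounding theorem for fractional colorings of chordal graphs, in which the number of extra colors is only polylogarithmic (Theorem~\ref{thm:round}).

\section{Background and Notation}
In this section, we state the problem as a coloring problem and collect the facts we need about chordal graphs. Logarithms are to base two, and $[q]=\{1,\dots,q\}$.

\subsection{Interventions, Separating Systems and Labels}
We use the model of \cite{KDV}. The input is a chordal graph $G=(V,E)$ on $n$ vertices, rational costs $w_v\ge0$, and an integer $m$. A design is a list of sets $I_1,\dots,I_m\subseteq V$, with cost $\sum_i\sum_{v\in I_i}w_v$. It learns every causal graph with skeleton $G$ if and only if it is a graph separating system, that is, every edge has exactly one endpoint in some $I_i$ \cite[Theorem 1]{KDV}.

Give $v$ the \emph{label} $c(v)\in\{0,1\}^m$ that records which sets contain it. The design is separating exactly when $c$ is a proper coloring. Writing $|c(v)|$ for the number of ones, or \emph{weight}, of the label, the problem is to find
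\[
\OPT=\min\Big\{\sum_{v}w_v|c(v)|\;:\;c:V\to\{0,1\}^m\text{ is a proper coloring}\Big\}.
\]
We always assume $s=2^m-\chi\ge0$. Our algorithms use at most $m$ interventions and are compared with the optimum for the same $m$.

Sort the labels by weight and give them \emph{ranks} $0,\dots,2^m-1$. Let $b(\rho)$ be the weight of the label of rank $\rho$. Let $B_j=\sum_{i\le j}\binom mi$ be the number of labels of weight at most $j$.

\subsection{Chordal Graphs}
The following facts are standard \cite{Gol}. Induced subgraphs of chordal graphs are chordal, and their chromatic number equals their clique number. The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique. There are at most $n$ maximal cliques, which we call \emph{bags}. They can be arranged in a tree so that the bags containing any given vertex form a subtree. For interval graphs the tree can be a path. These objects, optimal colorings and maximum cost independent sets can all be found in polynomial time. Chordal graphs are perfect, so a nonnegative vector on $V$ that sums to at most one on every clique is a convex combination of independent sets \cite{Chv}.

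For an array $(z_{v,j})$ and $S\subseteq V$, we write $z_j(S)=\sum_{v\in S}z_{v,j}$. For a function $X$ on $V$, we write $X_j(S)$ for the number of $v\in S$ with $X(v)=j$. The independence number of a graph $H$ is $\alpha(H)$.

\section{Related Work}
The closest works are \cite{KDV} and \cite{LKDV}, described above. The NP-hardness in \cite{LKDV} concerns exact optimization, and holds for interval graphs with unit costs. The algorithm in our Theorem~\ref{thm:tight}(a) is a small modification of the baseline used in their experiments. Addanki, McGregor and Musco \cite{AMM} study a related problem with latent variables, where the graph need not be chordal and logarithmic hardness is inherited from graph coloring. Jansen \cite{Jan} proves polynomial inapproximability of minimum cost coloring on interval graphs when the costs of the colors are arbitrary. In our problem they are the fixed numbers $b(\rho)$.

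Our algorithm uses several known ideas. For the lightest labels, we adapt the thinned independent rounding of DeHaan and Friggstad \cite{DF} for $k$-colorable subgraphs of chordal graphs. For the other labels, we round one binary digit at a time \cite{LSV,Doe}, make random updates along cycles as in \cite{GKPS}, and keep the cycles short using the elementary decomposition in \cite{Chu}. Bansal \cite{Ban} gives a general method for combining such error bounds with concentration. We also use heavy path decompositions \cite{ST}. The new step is the placement of the vertices that the rounding leaves unassigned.

In the lower bounds, we view a coloring of an interval graph as a sequence of permutations, following Garey, Johnson, Miller and Papadimitriou \cite{GJMP}. The idea of one path that must obstruct the routes of a second commodity goes back to Even, Itai and Shamir \cite{EIS}. The sharp constant relies on Lin's hardness theorem for approximating $k$-clique \cite{Lin}.

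\section{Rounding Fractional Colorings of Chordal Graphs}
In this section, we present our main tool. Suppose the colors are divided into palettes, and each vertex has a desired distribution over the palettes. If no clique comes too close to exhausting a palette, then all these distributions can be nearly realized by one random proper coloring.

\begin{theorem}\label{thm:round}
There is an absolute constant $C_0$ with the following property. Let $G$ be a chordal graph on $n\ge2$ vertices, let $q\le n$ and $n^{-2}\le\gamma\le\frac12$, and let
\[
\beta\ge C_0\big(\gamma^{-1}\log^4n+q\log^2n\big).
\]
Let $P_1,\dots,P_q$ be disjoint sets of colors. For each vertex $v$, let $z_v$ be a rational probability vector on $[q]$, and suppose $z_j(Q)\le|P_j|-\beta$ for every bag $Q$ and every $j$. Then we can sample in polynomial time a proper coloring $c:V\to\bigcup_jP_j$ such that, for every $v$:
\begin{itemize}
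\item the index of the palette containing $c(v)$ is within total variation distance $3\gamma$ of $z_v$;
\item given this index, $c(v)$ is uniform in its palette.
\end{itemize}
If $G$ is an interval graph, $\beta\ge q+1$ suffices.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

Independent choices can overload $P_j$ by about $\sqrt{|P_j|}$, which may be far more than $\beta$. Along one path of bags, correlated choices avoid this. The difficulty comes when the tree branches, since vertices that already have a palette leave the bags in an order for which they were not balanced. We therefore assign vertices with a slightly smaller probability each time we enter a new path. Departing vertices then free room faster than the assigned newcomers need it. The remaining room almost never shrinks, so the unassigned vertices can be placed greedily.

\section{Intervention Design with Few Spare Labels}
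In this section, we apply Theorem~\ref{thm:round} to intervention design. We relax the integer program of \cite{KDV}, merging labels of equal weight and using clique constraints:
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&\sum_{v}\sum_{j=0}^m j\,w_v\,x_{v,j}\\
\text{s.t.}\quad&\textstyle\sum_jx_{v,j}=1\ \text{ for all }v,\qquad x\ge0,\\
&\textstyle x_j(Q)\le\binom mj\ \text{ for all bags $Q$ and all }j.
\end{aligned}
\end{equation}
Here $x_{v,j}$ stands for the event $|c(v)|=j$, so the value of \eqref{eq:lp} is at most $\OPT$.

\begin{theorem}\label{thm:scheme}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $0<\eps<1$, let $G$ be chordal, and suppose
\[
2^m-\chi\ \ge\ \min\{\chi,\ C\eps^{-4}\log^7n\}.
\]
Then the algorithm always outputs a graph separating system of size at most $m$, and its expected cost is at most $(1+\eps)\OPT$. The running time is a function of $\eps$ times a fixed polynomial in the input size. If $G$ is an interval graph, $C\eps^{-4}\log^7n$ can be replaced by $C\eps^{-3}m\log^2m$.
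\end{theorem}
\begin{proof}See the appendix.\end{proof}

In other words, the algorithm handles the minimum number of interventions for all but polylogarithmically many of the values $\chi\in(2^{m-1},2^m]$. We do not claim that the exponent $7$ is optimal.

\section{Intervention Design with Almost No Spare Labels}
In this section, we show that the values of $\chi$ closest to $2^m$ are much harder. A lower bound below rules out the stated ratio even if it is required only on large instances. The reductions are deterministic, so they also apply to randomized algorithms under the randomized forms of the hypotheses.

\subsection{The Approximation Threshold}
\begin{theorem}\label{thm:tight}
The following hold for cost-optimal intervention design on chordal graphs.
\begin{enumerate}
\item[(a)] For every $m\ge\lceil\log\chi\rceil$, a design of cost at most $(\frac12\log\chi+1)\OPT$ can be found in deterministic polynomial time.
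\item[(b)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial time algorithm has ratio $(\frac12-\eps)\log n$ for any fixed $\eps>0$.
\item[(c)] Approximation within any constant factor is NP-hard.
\end{enumerate}
Parts (b) and (c) hold for connected interval graphs with unit costs and $\chi=2^m$.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

The hardness comes from the all-zero label. When $\chi=2^m$, it must appear in every maximum clique. We force it onto a sequence of expensive vertices. On its way from one to the next it pushes light labels onto intervals that never end, unless those labels are positioned on an independent set of a given graph. After many repetitions only labels of weight about $m/2$ or more are left to replace them.

\subsection{The Number of Spare Labels Needed}
The exponential time hypothesis (ETH) \cite{IP} implies that 3SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

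\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c_0>0$ such that, for every polynomial time computable integer function $0\le s(m)\le m$, no polynomial time algorithm has ratio $c_0m/(s(m)+1)$ on connected interval graphs with $\chi=2^m-s(m)$ and $|m-\log n|\le1$.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

Thus interval skeletons admit no constant factor approximation with $o(m)$ spare labels, while $O(m\log^2m)$ spare labels give any fixed ratio above one.

\newpage
\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:round}}
We first split a family of intervals into small groups that are balanced at every point.

\begin{lemma}\label{lem:sign}
Given at most $n$ closed intervals, $n\ge2$, we can find in polynomial time signs $\sigma_I=\pm1$ and a partition into groups of size at most $L=2\lceil\log n\rceil$ such that, at every point $t$,
\[
\sum_{\text{groups }g}\ \Big|\sum_{I\in g,\ t\in I}\sigma_I\Big|\le16\log n.
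\]
\end{lemma}
\begin{proof}
Suppose $k>8$ intervals remain. Sort their endpoints, placing left endpoints first in ties. Cut the list into $p=\lceil k/8\rceil\le k/4$ blocks of at most $16$ consecutive endpoints. Form a multigraph on the blocks in which each interval joins the blocks of its endpoints.

A multigraph with $p$ nodes and more than $2p$ edges has a subgraph of minimum degree at least three. Breadth-first search there finds a cycle of length at most $L$, possibly a loop or two parallel edges. Remove such cycles until at most $2p\le k/2$ edges remain. Each cycle becomes a group. Traverse it, and give an interval the sign $+1$ if it is traversed from left to right, and $-1$ otherwise.

For a set $U$ of endpoints and a cycle $g$, consider
\[
\sum_{I\in g}\sigma_I\big(\mathbf 1[\text{left end of }I\in U]-\mathbf 1[\text{right end of }I\in U]\big).
\]
This telescopes to zero if $U$ is a union of blocks. It equals $\sum_{I\in g,\,t\in I}\sigma_I$ if $U$ consists of the left endpoints $\le t$ and the right endpoints $<t$. This last set is a prefix of the list, so it differs from a union of blocks in at most $16$ endpoints. Hence the cycles just removed contribute at most $16$ in total at $t$.

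Repeat with the remaining intervals. After at most $\log n-1$ rounds, at most $8$ are left, and we make them singleton groups.
\end{proof}

\paragraph{Setup.}
Move each $z_v$ by at most $\gamma/n$ in $\ell_1$ to a probability vector with dyadic entries, which we still call $z_v$. Then $z_j(Q)\le c_j:=|P_j|-\beta+1$ for all bags $Q$.

Root the tree of bags. Split it into paths by joining each non-leaf bag to a child with the largest subtree. The \emph{depth} of a path is the number of other paths met on the way to the root, and it is at most $\log n$. A vertex \emph{belongs} to the path that contains its topmost bag. The bags of that path containing the vertex form its \emph{interval}.

Let $\eta$ be a power of two with $\gamma/(2\log n)<\eta\le\gamma/\log n$. For each depth $d$, put $\theta_d=(1-\eta)^d\ge1-\gamma$.

For a path with bags $Q_1,\dots,Q_k$ from top to bottom, let $Q_0$ be the parent of $Q_1$, or $\emptyset$ for the root path. Put $O_t=Q_t\cap Q_0$ and $W_t=Q_t\setminus Q_0$. By the subtree property, $O_0\supseteq O_1\supseteq\cdots$, the vertices of $O_0$ belong to paths of smaller depth, and the vertices of $W_t$ belong to this path.

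\paragraph{Step 1: a partial assignment.}
We sample $Y:V\to[q]\cup\{*\}$, where $*$ means unassigned. For $v$ belonging to a path of depth $d$, start with $y_{v,j}=\theta_dz_{v,j}$ and $y_{v,*}=1-\theta_d$. These numbers are multiples of $2^{-r}$ for some polynomially bounded $r$. Perform the following stage for $a=2^{-r},2^{-r+1},\dots,\frac12$.

Each $y_v$ has an even number of entries that are odd multiples of $a$. Pair them up. For every path and every pair $\{i,j\}\subseteq[q]\cup\{*\}$, apply Lemma~\ref{lem:sign} to the intervals of the vertices that belong to the path and have this pair. Draw an independent uniform sign $\xi_g$ for each group $g$. For $v\in g$, add $a\xi_g\sigma_v$ to $y_{v,i}$ and subtract it from $y_{v,j}$.

After the stage, each $y_v$ is a probability vector whose entries are multiples of $2a$, and its mean is unchanged. The final vectors are integral and define $Y$, with $\Pr[Y(v)=j]=\theta_dz_{v,j}$ for $j\in[q]$. Each index lies in $q$ pairs, and the values of $a$ sum to less than one. So, with $\kappa=16q\log n$, every path of depth $d$ satisfies
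\begin{equation}\label{eq:disc}
Y_j(W_t)\le\theta_dz_j(W_t)+\kappa,\qquad Y_*(W_t)\le(1-\theta_d)|W_t|+\kappa .
\end{equation}

\paragraph{Step 2: concentration.}
Fix $S\subseteq V$ and $j\in[q]$. Let $\mu$ and $\mu'$ be the values of $y_j(S)$ before and after stage $a$, and condition on the earlier stages. Then $\mu'=\mu+a\sum_g\xi_gk_g$ for integers $k_g$ with $|k_g|\le L$. An entry that changes is at least $a$ and is changed by only one group, so $a\sum_g|k_g|\le\mu$. Therefore, for $\tau\ge0$,
\[
\E e^{-\tau\mu'}\le\exp\Big(-\tau\mu+\tfrac12\tau^2a^2\sum_gk_g^2\Big)\le\exp\big(-(\tau-\tfrac12\tau^2aL)\mu\big).
\]
Apply this from the last stage back to the first, starting with $\tau_0=2\eta/L$. Stage $a$ lowers the coefficient $\tau$ by at most $\tau_0\eta a$. Hence $\E e^{-\tau_0Y_j(S)}\le e^{-\tau_0(1-\eta)\E Y_j(S)}$. With $\Delta=\tau_0^{-1}\ln(n^2q/\gamma)=O(\gamma^{-1}\log^3n)$, Markov's inequality gives
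\[
\Pr\big[Y_j(S)<(1-\eta)\E Y_j(S)-\Delta\big]\le\frac{\gamma}{n^2q}.
\]
Take $S=O_{t'}\setminus O_t$, where $0\le t'<t$, on a path of depth $d\ge1$. Then $\E Y_j(S)\ge\theta_{d-1}z_j(S)$. There are at most $n^2$ such sets over all paths. So with probability at least $1-\gamma$, all of them satisfy
\begin{equation}\label{eq:conc}
Y_j(O_{t'}\setminus O_t)\ge\theta_dz_j(O_{t'}\setminus O_t)-\Delta\qquad\text{for all }j\in[q].
\end{equation}

\paragraph{Step 3: placing the unassigned vertices.}
Assume \eqref{eq:conc}, and let $\Gamma=\Delta+2\kappa+1$. We construct $X:V\to[q]$ that agrees with $Y$ wherever $Y\ne*$. We treat the paths in order of depth, and maintain for each bag $Q$ on a path of depth $d$ that
\begin{equation}\label{eq:inv}
X_j(Q)\le\theta_dz_j(Q)+(1-\theta_d)c_j+(d+1)\Gamma\qquad\text{for all }j\in[q].
\end{equation}
Consider a path of depth $d$, and write $\theta=\theta_d$. The function $X$ is already defined on $O_0$. Put
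\[
g_j(t)=(1-\theta)c_j+\theta z_j(O_t)-X_j(O_t).
\]
These numbers have three properties.
\begin{enumerate}
\item[(i)] $g_j(0)\ge-d\Gamma$. This is clear for $d=0$. Otherwise, \eqref{eq:inv} for $Q_0$ gives $g_j(0)\ge(\theta_{d-1}-\theta)(c_j-z_j(Q_0))-d\Gamma\ge-d\Gamma$.
\item[(ii)] $g_j(t)\ge g_j(t')-\Delta$ for $t'\le t$. This follows from \eqref{eq:conc}, since $X_j\ge Y_j$ on every set.
\item[(iii)] $\sum_jg_j(t)=(1-\theta)(\sum_jc_j-|O_t|)\ge(1-\theta)|W_t|$, since $|Q_t|=\sum_jz_j(Q_t)\le\sum_jc_j$.
\end{enumerate}
Define the quota $h_j(t)=\kappa+1+\max\{0,g_j(0),\dots,g_j(t)\}$. It is nonnegative and nondecreasing in $t$. By (iii) and \eqref{eq:disc}, $\sum_j\lfloor h_j(t)\rfloor\ge Y_*(W_t)$.

Walk down the path. When a vertex with $Y(v)=*$ first appears, in $W_t$, there is thus an index $j$ that has been given to fewer than $\lfloor h_j(t)\rfloor$ of the $*$-vertices of $W_t$. Set $X(v)=j$. Since the quotas never decrease, every $W_t$ has at most $h_j(t)$ $*$-vertices with index $j$.

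By (i) and (ii), $h_j(t)\le g_j(t)+d\Gamma+\Delta+\kappa+1$. Together with \eqref{eq:disc}, this yields
\[
X_j(Q_t)\le X_j(O_t)+\theta z_j(W_t)+\kappa+h_j(t)\le\theta z_j(Q_t)+(1-\theta)c_j+(d+1)\Gamma,
\]
which is \eqref{eq:inv}.

\paragraph{Step 4: coloring.}
For $C_0$ large enough, $\beta\ge1+(\log n+1)\Gamma$. Then \eqref{eq:inv} gives $X_j(Q)\le|P_j|$ for every bag. So the chordal graph induced by $X^{-1}(j)$ can be colored with $P_j$. If \eqref{eq:conc} fails, we use any proper coloring instead. One exists because every bag has size at most $\sum_j|P_j|$. Finally, we permute each palette uniformly at random. The dyadic approximation, the event $Y(v)=*$ and the failure of \eqref{eq:conc} each contribute at most $\gamma$ to the total variation distance.

\paragraph{Interval graphs.}
Here there is a single path. It has depth zero, so no vertex is unassigned and Steps 2 and 3 are not needed. The point--interval incidence matrix is totally unimodular. Hence we can select, from any family of intervals, a subfamily that covers each point half as often as the family does, rounded up or down. This gives signs whose sum at every point is in $\{-1,0,1\}$. Use these signs, with one group, in place of Lemma~\ref{lem:sign}. Then \eqref{eq:disc} holds with $\kappa=q$, and $Y_j(Q)\le c_j+q\le|P_j|$. \qed

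\subsection*{Proof of Theorem~\ref{thm:scheme}}
We may take $\eps$ rational. Let $\delta=\eps/11$ and $J=\lfloor m/2\rfloor$. If $m\ge\chi$, the problem is solved exactly by \cite[Theorem 2]{KDV}. If $m$ is bounded by a function of $\delta$, then so is the number of labelings of a bag, and dynamic programming over the tree of bags solves it exactly. So we assume that $m<\chi$ and that $m$ is sufficiently large in terms of $\delta$.

Let $x$ be an optimal solution of \eqref{eq:lp}, and let $\Lambda_v$ be a random variable with $\Pr[\Lambda_v=j]=x_{v,j}$. We use two elementary inequalities. First, for any random variable $\Lambda$ and any $a$,
\begin{equation}\label{eq:max}
\Pr[\Lambda\ge a]\cdot\E\max\{\Lambda,a\}\le\E\big[\Lambda\,\mathbf 1[\Lambda\ge a]\big],
\end{equation}
because $\E\max\{\Lambda,a\}\le\E[\Lambda\mid\Lambda\ge a]$. Second,
\begin{equation}\label{eq:binom}
B_{j-1}\le\sqrt{2/m}\cdot j\binom mj\qquad(1\le j\le J).
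\end{equation}
Indeed, $j\binom mj=\sum_{i<j}(m-2i)\binom mi$ by telescoping. So $j\binom mj/B_{j-1}$ is a running weighted average of a decreasing sequence, and it decreases with $j$. At $j=\lceil m/2\rceil$ it is at least $\sqrt{m/2}$, since there $\binom mj\ge2^m/\sqrt{2m}$ and $B_{j-1}\le2^{m-1}$.

We also note that the labels of weight at least $J$ make up at least half of all labels. The weight of a uniform label has standard deviation $\sqrt m/2$, so their average weight is at most $m/2+\sqrt m\le(1+\delta)J$.

The first step is to color the whole graph without the lightest labels.

\begin{lemma}\label{lem:high}
We can find $t\in\{0,\dots,J-1\}$ and sample a proper coloring $c'$ of $G$ that uses only labels of weight greater than $t$, such that $\E|c'(v)|\le(1+8\delta)\E\max\{\Lambda_v,t+1\}$ for every $v$.
\end{lemma}
\begin{proof}
If $B_{J-1}\le s$, take $t=J-1$. There are at least $\chi$ labels of weight at least $J$. Give the $\chi$ lightest of them, in random order, to the classes of an optimal coloring. Then $\E|c'(v)|\le(1+\delta)J$.

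Now let $s<B_{J-1}\le2^{m-1}$. Then $s<2^{m-1}<\chi$, so $2^m<2n$ and $s$ is at least the second term of the minimum in the theorem.

\emph{Parameters.} Let $\gamma=\delta/m\ge n^{-2}$ and $q_0=\lceil2+\log_{1+\delta}m\rceil\le m$. Let $\beta$ be the least integer allowed by Theorem~\ref{thm:round} for $q_0$ palettes, and put $\Phi=q_0\beta/\delta$. Let $t\ge0$ be least with $\binom m{t+1}\ge\Phi$, and put $A=B_t+q_0\beta$. We claim that $t$ exists and that
\begin{equation}\label{eq:A}
t\le J-2,\qquad A\le\gamma s .
\end{equation}
For interval graphs, $\beta=q_0+1$ and $\Phi\le m$. So $t=0$ and $A/\gamma=O(\delta^{-3}m\log^2m)$, which is at most $s$ for large $C$. For chordal graphs, $\beta=O(\delta^{-1}m\log^4n)$, and for large $C$ we have
\[
2\sqrt m\,\Phi/\gamma=O(\delta^{-4}m^{5/2}\log m\,\log^4n)\le s.
\]
By \eqref{eq:binom}, every $j\le J$ with $\binom mj<\Phi$ has $B_j\le\sqrt m\,\Phi$. Since $B_{J-1}>s$, we get $\binom m{J-1}\ge\Phi$, so $t\le J-2$. Since $\binom mt<\Phi$, we get $A\le2\sqrt m\,\Phi$. This proves \eqref{eq:A}.

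By \eqref{eq:binom} and the choice of $t$, we also have
\begin{equation}\label{eq:shift}
A\le2\delta(t+1)\binom m{t+1}\le2\delta j\binom mj\qquad(t+1\le j\le J).
\end{equation}

\emph{Palettes.} Put $j_1=t+1$ and $j_{i+1}=\min\{J,\lfloor(1+\delta)j_i\rfloor+1\}$, stopping at $j_q=J$. Then $q\le q_0$. For $i<q$, let $P_i$ consist of the labels with weight in $[j_i,j_{i+1})$. Let $P_q$ consist of those with weight at least $J$. Each $P_i$ has at least $\beta$ labels, and average weight at most $(1+\delta)j_i$.

\emph{Distributions.} Cut the ranks $0,\dots,2^m-1$ into consecutive intervals $R_1,\dots,R_q$, with $|R_i|=|P_i|-\beta$ for $i<q$. The first rank of $R_i$ lies between $B_{j_i-1}-A$ and $B_{j_i-1}$. Also $|R_q|\le|P_q|+A-\beta$, and $R_q$ contains the $s$ ranks that are at least $\chi$.

Define a random rank $\rho_v$ as follows. With probability $1-\gamma$, draw $\Lambda_v$ and take the rank of a uniform label of that weight. With probability $\gamma$, take a uniform rank below $\chi$. Let $z_{v,i}=\Pr[\rho_v\in R_i]$.

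For a bag $Q$ and a rank $\rho$, the sum $\sum_{v\in Q}\Pr[\rho_v=\rho]$ is at most $1$, and it is at most $1-\gamma$ if $\rho\ge\chi$. Hence $z_i(Q)\le|P_i|-\beta$ for $i<q$. By \eqref{eq:A}, also $z_q(Q)\le|R_q|-\gamma s\le|P_q|-\beta$. Let $c'$ be the coloring given by Theorem~\ref{thm:round}.

\emph{Cost.} Put $\phi(\rho)=j_i$ for $\rho\in R_i$. This is a nondecreasing function, bounded by $J$. Let $t+1\le j\le J$, and let $\rho=B_{j-1}+U$ with $U$ uniform on $\{0,\dots,\binom mj-1\}$. If $\phi(\rho)>j$, then
\[
\rho+A\ge B_{\phi(\rho)-1}\ge B_{j-1}+(\phi(\rho)-j)\binom mj .
\]
So in all cases $\phi(\rho)\le j+\lfloor(U+A)/\binom mj\rfloor$. The right side has mean $j+A/\binom mj$, which is at most $(1+2\delta)j$ by \eqref{eq:shift}. Labels of weight at most $t$ are covered by the case $j=t+1$ and monotonicity, and labels of weight above $J$ by $\phi\le J$.

Writing $\mu=\E\max\{\Lambda_v,t+1\}\ge1$, we obtain $\E\phi(\rho_v)\le(1+2\delta)\mu+\gamma m\le(1+3\delta)\mu$. Therefore
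\[
\E|c'(v)|\le(1+\delta)\E\phi(\rho_v)+3\gamma m\le(1+8\delta)\mu.\qedhere
\]
\end{proof}

\paragraph{The labels of weight $1,\dots,t$.}
Draw the $\Lambda_v$ independently of each other and of $c'$. Put $\Lambda_v^+=\max\{\Lambda_v,1\}$. If $\Lambda_v^+\le t$, increase it by one with probability $\delta$, independently for each $v$. Call the result $\Lambda'_v$, so that $\Lambda'_v=\Lambda_v^+$ when no increase is made. Note that $\max\{\Lambda'_v,t+1\}=\max\{\Lambda_v,t+1\}$.

Process the vertices in an order in which the earlier neighbors of each vertex form a clique. Suppose $\Lambda'_v=j\le t$ and fewer than $\binom mj$ earlier neighbors $u$ have $\Lambda'_u=j$. Then let $c(v)$ be a label of weight $j$ that no earlier neighbor uses. In all other cases let $c(v)=c'(v)$. The coloring $c$ is proper and does not use the zero label.

Fix $v$ and $1\le j\le t$. The number of earlier neighbors with $\Lambda'_u=j$ is a sum of independent indicators, and is independent of $\Lambda'_v$. By the constraints of \eqref{eq:lp}, its mean is at most $\binom mj-d_j$, where
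\[
d_j=\delta\left(\binom mj-\binom m{j-1}\right)-1.
\]
By Bernstein's inequality, it reaches $\binom mj$ with probability at most $\exp\big(-d_j^2/(2\binom mj)\big)$. The difference $\binom mj-\binom m{j-1}$ is at least $\frac12\binom mj$ for $j\le2$, and at least $\frac1m\binom mj$ for $3\le j\le J$. In the second range $\binom mj\ge\binom m3$. So in both ranges the probability is $e^{-\Omega(\delta^2m)}\le\delta/m$.

Using Lemma~\ref{lem:high}, and then \eqref{eq:max} with $a=t+1$, we get
\begin{align*}
\E|c(v)|&\le\E\big[\Lambda'_v\mathbf 1[\Lambda'_v\le t]\big]+(1+8\delta)\Pr[\Lambda'_v>t]\,\E\max\{\Lambda'_v,t+1\}+\delta\\
&\le(1+8\delta)\E\Lambda'_v+\delta\ \le\ (1+11\delta)\E\Lambda_v^+ .
\end{align*}

\paragraph{The zero label.}
Find an independent set maximizing the sum of $w_v|c(v)|$, and give it the zero label. The vector $(x_{v,0})_v$ is a convex combination of independent sets, so this saves at least $\sum_vx_{v,0}w_v|c(v)|$. By \eqref{eq:max} with $a=1$, the expected final cost is at most
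\[
\sum_vw_v(1-x_{v,0})\E|c(v)|\le(1+\eps)\sum_vw_v\Pr[\Lambda_v\ge1]\,\E\Lambda_v^+\le(1+\eps)\sum_vw_v\E\Lambda_v .
\]
The last sum is the value of \eqref{eq:lp}, which is at most $\OPT$. \qed

\subsection*{The Reduction}
All our lower bounds follow from one construction.

\begin{lemma}\label{lem:red}
Let $H$ be a graph with $\ell\ge1$ edges, let $h=|V(H)|+\ell$, and let $1\le K\le|V(H)|$. Let $s\ge0$ and $m$ be integers and $0<\eta<\frac14$, with
\begin{equation}\label{eq:m}
e^{2\eta^2m}\ge48(s+1)h/\eta .
\end{equation}
Put $T=\lfloor2^m/(24(s+1)h)\rfloor$ and $M=K+s(6\ell+2)$. In time $2^{O(m)}$ we can build a connected interval graph with $\chi=2^m-s$, with $2^{m-1}<n<2^{m+1}$, and with integer costs at most $2mK$, such that:
\begin{enumerate}
\item[(i)] if $\alpha(H)\ge K$, then $\OPT\le TM\,b(M)$;
\item[(ii)] if $\alpha(H)<K$, then $\OPT\ge(\frac12-2\eta)\,mT\,(K-\alpha(H))$.
\end{enumerate}
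\end{lemma}
\begin{proof}
\emph{Tracks and switches.} Take $\chi$ copies of a time axis, called \emph{tracks}. A \emph{switch} cuts a specified set of tracks at one moment, and different switches occur at different moments. The resulting open \emph{segments} are the vertices. Two are adjacent when they overlap in time. This is an interval graph with clique number $\chi$.

In a proper coloring, at each moment between switches $\chi$ labels are on tracks and the other $s$ are \emph{idle}. A proper coloring thus amounts to an initial placement of the labels and, at each switch, an arbitrary rearrangement of the idle labels and the labels on the tracks being cut. A label \emph{dies} when a switch places it on the last segment of a track. It then never moves again, so it dies at most once.

\emph{Construction.} Let $F=6\ell+2$. We use the following tracks:
\begin{itemize}
\item a \emph{rail} $u$ for each vertex $u$ of $H$, where $K$ fixed rails are called \emph{ports};
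\item tracks $p_1,\dots,p_{T\ell+1}$, and tracks $x_g,y_g$ for $g\in[T\ell]$;
\item a set $D_{i,f}$ of $s$ tracks for each $i\in[T+1]$ and $f\in[F]$.
\end{itemize}
By \eqref{eq:m}, $2^m\ge48(s+1)h$, so $T\ge2^m/(48(s+1)h)\ge1$. The number of tracks listed is at most $12(s+1)hT\le2^{m-1}<\chi$. The remaining tracks are never cut, which makes the graph connected.

There are $T$ \emph{rounds}, each with $F$ \emph{main} switches. A round begins and ends with a main switch on all rails. In between, it has one \emph{gadget} for each edge of $H$. If the $g$-th gadget overall is for the edge $uv$, its main switches are, in order,
\[
\{p_g,x_g\},\quad\{p_g,u\},\quad\{x_g,v\},\quad\{u,p_{g+1}\},\quad\{v,y_g\},\quad\{p_{g+1},y_g\}.
\]
Immediately after the $f$-th main switch of round $i$, we insert a switch on $D_{i,f}$ and then a switch on $D_{i+1,f}$. These count as part of round $i$, and are vacuous if $s=0$. The first of them is the last switch on the tracks $D_{i,f}$. The number of vertices is $n=\chi+T(2|V(H)|+12\ell+2sF)<2^{m+1}$.

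The \emph{waypoints} of gadget $g$ are the segment of $p_g$ just before the gadget and the segment of $p_{g+1}$ just after it. Consecutive gadgets share a waypoint. Each waypoint costs $2mK$. The \emph{marked} segments of round $i$ are the $M$ segments that are on the ports and on $D_{i,1},\dots,D_{i,F}$ just before the round. Each costs $1$. All other segments cost $0$.

\emph{Proof of (i).} Let $I$ be an independent set of size $K$. Start with the zero label on $p_1$ and the $M$ lightest nonzero labels on the marked segments of round one. In each round, move the port labels to the rails of $I$ at the first main switch, and back at the last.

In the gadget for $uv$, if $u\notin I$, move the zero label by swaps along $p_g,u,p_{g+1}$. Otherwise $v\notin I$, and we move it along $p_g,x_g,v,y_g,p_{g+1}$. The labels on $I$ are not disturbed. The two inserted switches move the labels of $D_{i,f}$ to $D_{i+1,f}$ by making them idle in between. So all waypoints get the zero label, and all marked segments get labels of weight at most $b(M)$.

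\emph{Proof of (ii).} Fix a proper coloring and put $d=K-\alpha(H)\ge1$. Call a round \emph{good} if all its waypoints have the zero label. We claim that during a good round $i$, at least $d$ of the labels of its marked segments die.

Say that a label is \emph{carried at $f$} if it is idle both before and after the switch on $D_{i,f}$ in round $i$. A label that is idle just after the $f$-th main switch is either carried at $f$ or dies at once. Exactly $s$ labels are idle after the switch on $D_{i,f}$. So the number of labels carried at $f$ equals the number of marked labels of $D_{i,f}$ that die there. Let $r$ be the sum of these numbers over $f$.

The $K$ labels on the marked port segments are nonzero, since these segments overlap the first waypoint of the round. Suppose $r'$ of them die during the round. Call such a port label \emph{clean} if it neither dies nor is carried during the round. A clean label is never idle in this round, and it is on a rail after the first switch.

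A clean label stays on that rail through all the gadgets. If it moved to $p_g$ or $x_g$, it would die. If it moved to $p_{g+1}$ or $y_g$, then after the sixth switch it would either occupy a waypoint or die on $y_g$. Let $I$ be the set of rails holding clean labels.

If $uv$ is an edge with $u,v\in I$, the zero label cannot use either rail in the gadget for $uv$. It still gets from $p_g$ to $p_{g+1}$. So it becomes idle at one of the first five main switches of this gadget, and is then carried. Thus, if the zero label is carried $r_0$ times in the round, $I$ spans at most $r_0$ edges, and $|I|\le\alpha(H)+r_0$. At most $r'+(r-r_0)$ port labels are not clean. Hence $K\le\alpha(H)+r'+r$. The marked segments of a round overlap and so have distinct labels, and $r'+r$ of these labels die. This proves the claim.

Suppose $T'$ rounds are good. Since no label dies twice, at least $dT'$ distinct labels appear on marked segments. By Hoeffding's inequality and \eqref{eq:m}, the number of labels of weight below $(\frac12-\eta)m$ is at most $2^me^{-2\eta^2m}\le\eta T$. Each of the other rounds has a waypoint with a nonzero label, and a waypoint belongs to at most two rounds. So the total cost is at least
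\[
(T-T')mK+(\tfrac12-\eta)m(dT'-\eta T)\ge(\tfrac12-\eta)m(d-\eta)T\ge(\tfrac12-2\eta)mdT.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:tight}}
\paragraph{Part (a).}
In every feasible coloring, the vertices with the zero label form an independent set that meets every clique of size $2^m$. Let $S$ be a set of maximum cost with these two properties. Then $\OPT\ge w(V\setminus S)$, where $w(\cdot)$ denotes total cost. To find $S$, add $1+w(V)$ to the cost of $v$ for every bag of size $2^m$ that contains $v$, and compute a maximum cost independent set. This works because an independent set meets each bag at most once, and some independent set meets all of these bags.

If $S=V$ we are done. Otherwise, color $G-S$ optimally, with $k\le\min\{\chi,2^m-1\}$ colors. Give the classes, in order of decreasing cost, the labels of ranks $1,\dots,k$. The total cost is at most $w(V\setminus S)$ times the average weight of these labels.

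Let $r=\lceil\log(k+1)\rceil\le\min\{m,\log\chi+1\}$. The average is at most that of the nonzero labels supported on $r$ fixed coordinates, which is $r2^{r-1}/(2^r-1)\le(r+1)/2\le\frac12\log\chi+1$.

\paragraph{Unit costs.}
Fix a small $\eta>0$. Apply Lemma~\ref{lem:red} with $s=0$ and $m\ge C_\eta\log h$, for a sufficiently large constant $C_\eta$. Let $W=\lceil mn/(\eta T)\rceil=O(mh/\eta)$. Cut each segment $v$ into $Ww_v+1$ pieces using switches on a single track, and give every piece cost one. No label is idle, so all pieces of a segment receive the same label. The new optimum therefore satisfies
\[
W\cdot\OPT\le\OPT'\le W\cdot\OPT+mn\le W(\OPT+\eta T).
\]
The new graph is a connected interval graph with $\chi=2^m$ and $n'=O(2^mm^2h^2/\eta)$ vertices, so $\log n'\le(1+\eta)m$. By Lemma~\ref{lem:red}, the values of $\OPT'$ in the cases $\alpha(H)\ge K$ and $\alpha(H)<\eta K$ are separated by a factor of at least
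\begin{equation}\label{eq:gap}
\frac{(\frac12-2\eta)(1-\eta)}{1+\eta}\cdot\frac m{b(K)} .
\end{equation}

\paragraph{Part (b).}
Lin's theorem \cite{Lin}, applied to the complement graph, states the following. Unless $\mathrm{FPT}=\mathrm W[1]$, for no fixed $\eta>0$ and computable $f$ can these two cases be distinguished in time $f(K)h^{O(1)}$. Take $m=\max\{K,\lceil C_\eta\log h\rceil\}$. The instance is built in time $2^{O(K)}h^{O(1)}$, and $b(K)=1$. For $\eta$ small enough, \eqref{eq:gap} exceeds $(\frac12-\eps)\log n'$. An algorithm with this ratio would therefore distinguish the two cases.

\paragraph{Part (c).}
Distinguishing the two cases is NP-hard for every fixed $\eta>0$ \cite{ALMSS}. Take $m=\lceil C_\eta\log h\rceil$, so that the reduction runs in polynomial time. For $C_\eta\ge2/\eta$ we have $\binom m{\lfloor\eta m\rfloor}\ge2^{\lfloor\eta m\rfloor}\ge K$, so $b(K)\le\eta m$. Hence \eqref{eq:gap} exceeds any given constant when $\eta$ is small enough. \qed

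\subsection*{Proof of Theorem~\ref{thm:eth}}
By \cite{ALMSS,AK}, there are a constant $\zeta>0$ and a polynomial time reduction from 3SAT to pairs $(H,K)$, with $H$ of maximum degree three, with the following property. Satisfiable formulas give $\alpha(H)\ge K$, and unsatisfiable formulas give $\alpha(H)\le(1-\zeta)K$. We may assume $|V(H)|/4\le K\le|V(H)|$, since otherwise the answer is immediate. Then $h\le10K$.

A formula on $\nu$ variables has $O(\nu^3)$ distinct clauses. So there is a fixed integer $a$ for which $m=\lceil h^{1/a}\rceil$ is $o(\nu)$. Apply Lemma~\ref{lem:red} with this $m$, with $s=s(m)\le m$, and with $\eta=\frac18$. Since $h\le m^a$, condition \eqref{eq:m} holds for large $m$. For large $m$ we also have
\[
M\le60(s+1)K\le60(m+1)m^a\le\binom m{a+2},
\]
so $b(M)\le a+2$. The optimal costs in the two cases are thus separated by a factor of at least
\[
\frac{\frac14\,mT\zeta K}{60(s+1)KT(a+2)}=\frac{\zeta}{240(a+2)}\cdot\frac m{s+1}.
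\]
Take any positive $c_0<\zeta/(240(a+2))$. A polynomial time algorithm with ratio $c_0m/(s+1)$ would then decide 3SAT in time $2^{O(m)}\nu^{O(1)}=2^{o(\nu)}$, contradicting ETH. \qed

\end{document}
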